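# Incentives on Small Bundles in Large Stackelberg Games: A Tight Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Haghtalab, Hajiaghayi and Seddighin found a class of large general-sum games, Incentive Games, in which linear optimization oracles suffice to compute a Stackelberg equilibrium. Their leader pays an incentive conditioned on the follower's entire action. We ask what is possible when incentives are nonnegative payments attached to bundles of at most $k\ge2$ elements. For one follower with known payoffs, the answer is governed by
$$\alpha_k=\frac{1}{k\ln\frac{k}{k-1}},\qquad \alpha_2=\frac1{2\ln 2}\approx0.721 .$$

In every game where the leader's payoff is nonnegative and additive (or XOS) in the follower's action, such incentives secure an $\alpha_k$ fraction of the optimum with unrestricted incentives. The follower's payoff may be arbitrary. The constant is tight, and single-element incentives can lose a logarithmic factor.

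For Incentive Games in which both players choose sets and the leader's rewards are nonnegative, $\alpha_k$ is also the exact approximation threshold. The ratio $\alpha_k-\epsilon$ is attainable in polynomial time with the oracles, and $\alpha_k+\epsilon$ is NP-hard. In the original game, where the leader chooses one element, the threshold is $1-\Theta(1/k)$.

## 1 Introduction

In a Stackelberg game a leader commits to a strategy and a follower responds optimally. When the payoff matrices are written out, the best commitment can be found by linear programming [9]. In security, routing and taxation, however, actions are subsets of a ground set $E$, and the matrices are exponentially large. Zero-sum games of this kind with bilinear payoffs remain tractable if one can optimize linear functions over each player's actions [1].

Blum et al. [5] asked how much of this survives in general-sum games. They showed that the same oracles do not prevent APX-hardness. They also gave a polynomial time algorithm for Incentive Games, where the leader taxes elements and may offer tax breaks on sets of elements.

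Their positive result uses a very strong instrument. The optimal tax break names one complete portfolio, and a taxpayer who departs from it in a single investment receives nothing. The tax break that motivates their model is much simpler: it is a credit for owning a *pair* of things, a battery and solar panels. This raises the question of whether the value and the tractability of incentives depend on naming entire actions.

### 1.1 Our Results and Contributions

Call an incentive scheme *$k$-wise* if it is a sum of nonnegative payments for holding bundles of at most $k$ elements. Our main message is that *in Incentive Games, pairs already recover most of the value of unrestricted incentives, and what they guarantee is exactly what an efficient algorithm can guarantee, unless P = NP.* All results concern a single follower with known payoffs.

**The value of small bundles.** Suppose the leader's payoff is nonnegative and additive, or more generally XOS, in the follower's action. This covers the tax revenue in Incentive Games, the Permuted Matching game of [5], and the probability of intercepting a path in a network. We show that $k$-wise incentives obtain an $\alpha_k$ fraction of the unrestricted optimum (Theorem 1), and that no larger constant is possible (Corollary 5).

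| Bundle size | 1 | 2 | 3 | 4 | $k$ |
|---|---|---|---|---|---|
| Worst-case fraction | $O(1/\log\lvert E\rvert)$ | 0.721 | 0.822 | 0.869 | $1-\frac1{2k}-O(k^{-2})$ |

The scheme pays the $k$-th power of the follower's weighted overlap with a target action, times a constant. The work lies in choosing the target, which is generally not the action induced in [5].

**The approximation threshold.** We allow the leader in an Incentive Game to tax a set from a given family, so that both players may have exponentially many actions. For nonnegative leader rewards, we compute an $(\alpha_k-\epsilon)$-approximate equilibrium with the oracles used in the zero-sum case (Theorem 3). The follower's response is an exact best response.

Beating $\alpha_k$ by any constant is NP-hard, even though the unrestricted optimum is computable exactly (Theorem 7). For the single-element leader of [5], the ratio $1-c_0/k$ is NP-hard for an absolute constant $c_0>0$ (Theorem 8). We do not determine the exact constant in that case. All our lower bounds hold for arbitrary sums of nonnegative payments that each depend on at most $k$ elements.

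**Further games.** Appendix A extends the algorithm, with a small additive error, to bilinear games of constant rank with nonnegative leader payoffs. Appendix B shows that pairs lose nothing in Incentive Games where the follower chooses a perfect matching.

### 1.2 Related Work

**Commitment with payments.** The closest work is [5]. Gupta and Schewe [13] and Sauerberg and Oesterheld [19] compute optimal commitments with unrestricted payments in explicitly given games. To our knowledge, no constant guarantee was known for bundles of bounded size in large games.

**Item prices and linear contracts.** The case $k=1$ resembles Stackelberg pricing. There, item prices earn a logarithmic fraction of the surplus, and this is tight [4, 8, 17]. Böhnlein, Kratsch and Schaudt [6] show that improving on a guarantee of this type is NP-hard for general followers. Briest et al. [7] prove hardness $2-o(1)$ for shortest paths.

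Dütting, Roughgarden and Talgam-Cohen [10] prove tight non-constant gaps for linear contracts with hidden actions. From this literature we borrow the upper envelope of the follower's utilities and the idea of an equal-revenue instance. Saig, Talgam-Cohen and Tolkowsky [18] compare bundled and separable multitask contracts, and study payment minimization with value queries.

**Existing hardness results.** The APX-hardness in [5] is for a game without incentives and gives no explicit constant. We reduce from Label Cover [3, 16], using the list-decoding argument familiar from Min-Rep [15].

## 2 Preliminaries

The follower's actions form a family $\mathcal S\subseteq2^E$, and the leader has finitely many pure strategies. For $a\in\mathbb R^E$, write $a(S)=\sum_{e\in S}a_e$.

A *commitment* is a mixed strategy $X$ and an incentive scheme $v:\mathcal S\to\mathbb R_{\ge0}$. If the follower plays $S$, the leader receives $U_L(X,S)-v(S)$ and the follower receives $U_F(X,S)+v(S)$. As in [5], the follower breaks ties in favor of the leader.

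A scheme is *$k$-wise* if
$$v(S)=\sum_{B\subseteq S,\ |B|\le k}v_B\qquad\text{with all }v_B\ge0 .$$
It is *$k$-local* if it is a sum of nonnegative functions, each depending on the membership in $S$ of at most $k$ elements. Write $\mathrm{OPT}_k\le\mathrm{OPT}^{\mathrm{loc}}_k\le\mathrm{OPT}_\infty$ for the suprema of the leader's payoff with $k$-wise, $k$-local and unrestricted schemes.

When $X$ is fixed, put $r(S)=U_L(X,S)$ and $u(S)=U_F(X,S)$. The following is the argument behind the algorithm of [5].

**Observation 1.** *For fixed $X$, the leader's best payoff with unrestricted incentives is*
$$\Delta=\max_S\,\big(r(S)+u(S)\big)-\max_S u(S).$$

*Proof.* The follower always obtains at least $\max u$, and the two payoffs sum to at most $\max(r+u)$. For equality, let $T$ maximize $r+u$, and pay $\max u-u(T)$ on $T$ only. ∎

We call $r$ *XOS* if every $T\in\mathcal S$ has a *supporting vector*: some $a\in\mathbb R^E_{\ge0}$ with $a(T)=r(T)$ and $a(S)\le r(S)$ for all $S\in\mathcal S$. Nonnegative additive functions and normalized monotone submodular functions are XOS. So are mixtures of XOS functions.

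An *Incentive Game* has families $\mathcal L,\mathcal S\subseteq 2^E$ and rewards $C\in\mathbb Q^E_{\ge0}$ and $c\in\mathbb Q^E$. For $L\in\mathcal L$ and $S\in\mathcal S$,
$$U_L(L,S)=|L\cap S|+C(L),\qquad U_F(L,S)=c(S)-|L\cap S| .$$
A mixed strategy matters only through its marginals $x\in\operatorname{conv}(\mathcal L)$, and we call $x_e$ the *tax* on $e$. In [5], $\mathcal L$ consists of the singletons. An *oracle* for a family returns a member maximizing a given linear function.

An equilibrium specifies both players' strategies. Accordingly, an approximation algorithm returns a commitment together with a best response to it. Our hardness results also apply to estimating the optimal payoff.

## 3 Incentives on Small Bundles

We begin with an example in which a pair does what single elements cannot.

**Example 3.1.** A taxpayer chooses two of the investments $1,2,o$, with $c_1=c_2=1$ and $c_o=1/2$. The leader may tax any subset of $\{1,2\}$, and $C=0$. A lower tax is the same as a single-element incentive, so assume both are taxed fully.

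The taxpayer then gets $0$ from $\{1,2\}$ and $1/2$ from either other action. To induce $\{1,2\}$ with single-element incentives, the leader must pay $1/2$ on each of $1$ and $2$, since either could be swapped for $o$. Hence $\mathrm{OPT}_1=1$. One payment of $1/2$ on the pair deters both swaps, so $\mathrm{OPT}_2=\mathrm{OPT}_\infty=3/2$.

Our main theorem in this section shows that this effect is always strong enough to give a constant fraction of the optimum.

**Theorem 1.** *Let $k\ge2$. Fix a mixed strategy for which $r$ is XOS, and let $u$ be arbitrary.*

1. *Some $k$-wise scheme gives the leader at least $\alpha_k\Delta$. In particular, $\mathrm{OPT}_k\ge\alpha_k\mathrm{OPT}_\infty$ whenever $U_L(L,\cdot)$ is XOS for every pure strategy $L$.*
2. *Suppose that for each $t\in\{0,\frac1N,\dots,1\}$ we are given a maximizer of $u+tr$, with its payoffs and a supporting vector. Then we can compute in polynomial time a $k$-wise scheme and a best response that give the leader at least $(\alpha_k-1/N)\Delta$.*

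At a high level, suppose the leader aims for payoff $R$. Given a target $T$ with $z=r(T)\ge R$ and supporting vector $a$, it offers
$$v(S)=(z-R)\left(\frac{a(S\cap T)}{z}\right)^{k}.\tag{1}$$
Expanding the power shows that $v$ is $k$-wise, and our algorithm outputs it in the succinct form (1). If the follower plays $T$, the leader keeps exactly $R$.

It remains to find a target that is a best response to its own scheme. We will maximize $u+\Psi(r)$ for a convex function $\Psi$. The next lemma shows that, below the target, (1) falls at least as far as $\Psi$ does.

**Lemma 2.** *Let $R>0$, and let $\tau$ be a random variable in $[0,1]$ with $\Pr[\tau\le t]\le t$ for all $t\ge0$. Define*
$$\Psi(z)=\mathbb E\left[\max\Big\{0,\ z-\frac{kR}{k-\tau}\Big\}\right].$$
*Then for all $z\ge R$ and $0\le w\le z$,*
$$\Psi(z)-\Psi(w)\le(z-R)\big(1-(w/z)^k\big).$$

*Proof.* The function $\Psi$ is Lipschitz and vanishes on $[0,R]$. For almost every $z\ge R$,
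$$\Psi'(z)=\Pr[\tau\le k(1-R/z)]\le\min\{1,\ k(1-R/z)\}.$$
Let $h(z)=(z-R)/z^k$. Then $z^kh'(z)=1-k(1-R/z)$, so
$$1-\Psi'(z)\ge\max\{0,\ z^kh'(z)\}.\tag{2}$$

Fix $w$. The right side of the claim minus its left side is
$$\phi(z)=z-R-w^kh(z)-\Psi(z)+\Psi(w).$$
This vanishes at $z=\max\{w,R\}$. For almost every larger $z$, we have $\phi'(z)=1-\Psi'(z)-w^kh'(z)$. Since $0\le w^k\le z^k$, inequality (2) gives $\phi'(z)\ge0$ for either sign of $h'(z)$. Hence $\phi(z)\ge0$. ∎

*Proof of Theorem 1.* Since $r\ge0$, we have $\Delta\ge0$. If $\Delta=0$, the zero scheme suffices, so assume $\Delta>0$. Take $\tau$ as in Lemma 2 and set
$$\gamma_\tau=\mathbb E\Big[\frac{k}{k-\tau}\Big]\ge1,\qquad R=\frac{\Delta}{\gamma_\tau},\qquad \Phi(S)=u(S)+\Psi(r(S)).$$

We first show that some maximizer $T$ of $\Phi$ has $r(T)\ge R$. Let $T_1$ maximize $r+u$. Since $\Psi(z)\ge z-\gamma_\tau R=z-\Delta$, we have $\Phi(T_1)\ge\max u$. Also,
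$$r(T_1)=\Delta+\max u-u(T_1)\ge R .$$
Every $S$ with $r(S)<R$ has $\Phi(S)=u(S)\le\Phi(T_1)$. If such an $S$ maximizes $\Phi$, we may therefore take $T=T_1$ instead.

Now offer scheme (1) for $T$. Let $S$ be any action and put $w=a(S\cap T)$. Then $w\le a(T)=z$ and $w\le a(S)\le r(S)$. As $\Psi$ is nondecreasing,
$$u(S)+\Psi(w)\le\Phi(S)\le\Phi(T)=u(T)+\Psi(z).$$
By Lemma 2,
$$u(S)-u(T)\le(z-R)\big(1-(w/z)^k\big)=v(T)-v(S).$$
Thus $T$ is a best response, and the leader receives at least $R$.

For part 1, let $\tau$ be uniform on $[0,1]$. Then $\gamma_\tau=\int_0^1\frac{k\,dt}{k-t}=1/\alpha_k$.

For part 2, let $\tau$ be uniform on $\{\frac1N,\dots,1\}$. Now $\gamma_\tau$ is a right Riemann sum for the same integral. The integrand increases by at most $1$ on $[0,1]$, so $\gamma_\tau\le1/\alpha_k+1/N$ and $R\ge(\alpha_k-1/N)\Delta$. Moreover, $\Psi$ is the maximum of $N+1$ affine functions with slopes $0,\frac1N,\dots,1$. One of the given actions therefore maximizes $\Phi$. The actions for $t=0$ and $t=1$ determine $\Delta$, and the latter serves as $T_1$. ∎

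**Tie-breaking.** The guarantee does not rely on favorable tie-breaking. Replace $z-R$ in (1) by $z-R+\epsilon$. Then every best response has $a(S\cap T)=z$, so each gives the leader at least $R-\epsilon$.

**Payoffs of both signs.** Suppose $r(S)=a(S)$ with arbitrary signs, and let $r_0=\sum_e\min\{a_e,0\}$. Treat the absence of each $e$ with $a_e<0$ as a new element of weight $-a_e$. Then $r-r_0$ is nonnegative and additive. Theorem 1 gives a $k$-local scheme with payoff at least $r_0+\alpha_k(\Delta-r_0)$.

We next combine Theorem 1 with the linear program of [5].

**Theorem 3.** *Let $k\ge2$ and $0<\epsilon<1/2$. Given an Incentive Game with oracles for $\mathcal L$ and $\mathcal S$, we can compute a $k$-wise commitment and a best response with leader payoff at least $(\alpha_k-\epsilon)\mathrm{OPT}_\infty$. The running time is polynomial in the input size and $1/\epsilon$.*

*Proof.* By Observation 1,
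$$\mathrm{OPT}_\infty=\max_S c(S)+\max\big\{C\cdot x-y:\ x\in\operatorname{conv}(\mathcal L),\ \ y\ge c(S)-x(S)\ \ \forall S\in\mathcal S\big\}.$$
For rational polyhedra, linear optimization and separation are polynomially equivalent. Either one also lets us write a point of a polytope as a convex combination of vertices [12]. The two oracles thus let us solve this program and obtain a mixed strategy with optimal marginals $x$.

Apply Theorem 1 with $r(S)=x(S)$, $u(S)=c(S)-x(S)$ and $N=\lceil1/\epsilon\rceil$. Maximizing $u+tr$ takes one oracle call, and $x$ supports every action. Since $C\cdot x\ge0$, the leader obtains at least
$$C\cdot x+(\alpha_k-\epsilon)\Delta\ge(\alpha_k-\epsilon)\mathrm{OPT}_\infty.\qquad∎$$

## 4 The Selection Game

In this section we introduce an Incentive Game that shows both Theorem 1 and Theorem 3 to be tight.

Let $F$ be the disjoint union of nonempty *groups* $F_1,\dots,F_n$. A *selection* is a subset of $F$ with at most one element from each group. It is *complete* if it has $n$ elements. A bipartite graph $H$ joins $F$ to a set of *slots*. A selection is *matchable* if $H$ has a matching that covers it.

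Let $p_1,\dots,p_n\in[0,1]$ be multiples of $1/n$, and put $P=\sum_jp_j$. The ground set is $E=F\cup A$, where $A$ consists of $2n^2$ tax-exempt elements. Set $\mathcal L=2^F$ and $C=0$. Let $c_e=1$ on $F$ and $c_e=1/n$ on $A$. The follower may play

* any complete selection, or
* any $S\cup Q$, where $S$ is a matchable selection, $Q\subseteq A$, and $|Q|\le n\sum_{j>|S|}p_j$.

Thus, shrinking a matchable selection from $j$ to $j-1$ elements makes room for a tax-free return of $p_j$.

**Observation 2.** *Both players have polynomial time oracles. Every action $Z$ has $c(Z)\le n$, and $\mathrm{OPT}_\infty=n-P$.*

*Proof.* Optimizing over $2^F$ or over complete selections is immediate. A best matchable selection of each size is a minimum-cost flow in the unit-capacity network source → groups → elements of $F$ → slots → sink. The best accompanying $Q$ is found greedily.

Since $p_j\le1$, we have $\max c=n$. The follower can always secure $P$ with $S=\emptyset$, and can get no more when $F$ is fully taxed. Now apply Observation 1. ∎

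The next lemma limits what local incentives can achieve. For later use, it allows arbitrary nonnegative taxes. Given $x\in\mathbb R_{\ge0}^E$, let $x^+$ and $x^-$ be the positive and negative parts of $x-\mathbf 1_F$, and let $D=x^+(E)$. In the Selection game itself, $D=0$.

**Lemma 4.** *Suppose every selection is matchable, and let $k\ge1$. Under taxes $x$ and any $k$-local scheme, the leader's payoff is at most*
$$\max_{1\le j\le n}\ j\,(1-p_j/k)+2D .$$

*Proof.* Let $v$ be the scheme and put $v'(Z)=v(Z)+x^-(Z)$, which is also $k$-local. Since all selections are matchable, every action has the form $Z=S\cup Q$ of the second kind. The leader and the follower receive, respectively,
$$|S|+x^+(Z)-v'(Z)\qquad\text{and}\qquad |Q|/n-x^+(Z)+v'(Z).$$
Let $Z$ be the follower's response, and write $j=|S|$ and $b=v'(Z)$. If $j=0$, the leader gets at most $D$.

Otherwise consider a random deviation. Remove a uniformly random element of $S$, and add a uniformly random set of $np_j$ elements of $A\setminus Q$. The result is a feasible action. Since $|A\setminus Q|\ge n^2$, each element of $E$ changes membership with probability at most $1/j$.

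Each term of $v'$ is therefore affected with probability at most $k/j$, and it stays nonnegative when affected. The deviation thus loses at most $kb/j$ in expected incentives and adds at most $D/j$ to the expected value of $x^+$. It gains $p_j$ from the new elements.

As $Z$ is a best response, $p_j\le(kb+D)/j$. The leader's payoff is at most $j+D-b\le j(1-p_j/k)+2D$. ∎

We now choose the $p_j$ so that no size $j$ earns more than a common bound. For $k\ge2$, set
$$\gamma=\frac1{\alpha_k},\qquad R=\Big(1-\frac1k\Big)n,\qquad p_j=\frac1n\Big\lceil n\cdot\max\{0,\ k(1-R/j)\}\Big\rceil.\tag{3}$$
Then $p_j\in[0,1]$ and $j(1-p_j/k)\le R$ for all $j$. Rounding adds at most $1$ to $P$, and so does replacing the integral of a monotone function by a sum. Hence
$$P\le\int_R^n k\Big(1-\frac Rs\Big)ds+2=n-\gamma R+2.\tag{4}$$

**Corollary 5.** *For every $k\ge2$ and $\epsilon>0$, some Incentive Game has $\mathrm{OPT}^{\mathrm{loc}}_k<(\alpha_k+\epsilon)\mathrm{OPT}_\infty$. For $k=1$, the ratio $\mathrm{OPT}^{\mathrm{loc}}_1/\mathrm{OPT}_\infty$ can be $O(1/\log|E|)$.*

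*Proof.* Let every group be a single element with its own slot. For $k\ge2$, Lemma 4 and (4) bound the ratio by $R/(\gamma R-2)$, which tends to $\alpha_k$ as $n$ grows.

For $k=1$, take $p_j=\lceil n(1-1/j)\rceil/n$. Then $\mathrm{OPT}^{\mathrm{loc}}_1\le1$, whereas $n-P\ge\sum_{j\le n}1/j-1$. ∎

### 4.1 Hardness of approximation

The deviation in Lemma 4 requires matchable selections. If some complete selection is far from all matchable ones, the leader can induce it cheaply. We show that it is hard to tell whether such a selection exists.

> **Crowded Selection($\eta$)**
>
> **Input:** Groups $F_1,\dots,F_n$ and a bipartite graph $H$ as above.
>
> **Yes:** Some complete selection has at most $\eta n$ neighbors in $H$.
>
> **No:** Every selection is matchable.

**Lemma 6.** *For every $\eta>0$ there is a constant $\sigma$ such that Crowded Selection($\eta$) is NP-hard with all groups of size $\sigma$. We may assume that $n$ is divisible by $4$ and exceeds any given constant.*

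The proof is at the end of this section. We first derive the two hardness theorems. In both, $k\ge2$ may be a constant or a polynomial time computable function of $|E|$ that is at most $|E|^{1/3}$.

**Theorem 7.** *For every fixed $0<\epsilon\le1$, it is NP-hard to approximate $\mathrm{OPT}_k$ or $\mathrm{OPT}_k^{\mathrm{loc}}$ within $\alpha_k+\epsilon(1-\alpha_k)$. This holds for Incentive Games with $C=0$ and polynomial time oracles for both players.*

*Proof.* Let $\eta=\epsilon/48$. From an instance of Crowded Selection($\eta$), build the Selection game with parameters (3). Its ground set has size $O(n^2)$, independent of $k$, so we may assume $n/k\ge1/\eta$.

In the No case, Lemma 4 gives $\mathrm{OPT}_k^{\mathrm{loc}}\le R$.

In the Yes case, let $T$ be a complete selection with at most $\eta n$ neighbors. Every matchable $S$ then has $|S\cap T|\le\eta n$. Put
$$w=\frac{P}{1-\eta},\qquad Y=n-w .$$
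By (4), $P\le n/k+2\le(1+2\eta)n/k$. In particular, $w\le3n/4$.

Tax each element of $T$ at rate $1-w/n$, tax the rest of $F$ fully, and offer no incentives. The follower gets $w$ from $T$ and at most $w$ from any other complete selection. An action $S\cup Q$ with $S$ matchable gives at most $\eta w+P=w$. So $T$ is a best response, and $\mathrm{OPT}_k\ge Y$.

It remains to compare $Y$ with $R$. By (4),
$$Y\ge\gamma R-2-2\eta P\ge\gamma R-6\eta n/k .$$
Since $\gamma\ge1+\frac1{2k}$ and $R\ge n/2$, we have $(\gamma-1)R\ge n/(4k)$. Therefore
$$Y\ge\gamma R-24\eta(\gamma-1)R.\tag{5}$$
The ratio $\rho=\alpha_k+\epsilon(1-\alpha_k)$ satisfies $\rho\le1$ and $\rho\gamma=1+\epsilon(\gamma-1)$. Thus
$$\rho Y\ge R+(\epsilon-24\eta)(\gamma-1)R>R ,$$
and a $\rho$-approximation distinguishes the two cases. ∎

### 4.2 A leader who chooses one element

The leader of [5] may move its tax budget freely among the elements, which could make incentives cheaper. We add follower actions that penalize such moves.

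**Theorem 8.** *There is an absolute constant $c_0>0$ such that approximating $\mathrm{OPT}_k$ or $\mathrm{OPT}_k^{\mathrm{loc}}$ within $1-c_0/k$ is NP-hard when $\mathcal L$ consists of all singletons. This holds with $C=0$ and a polynomial time oracle for the follower.*

*Proof.* Start from the game in Theorem 7 with $\eta=1/48$, so that $\sigma$ is an absolute constant. By (5), $Y-R\ge n/(8k)$. Make three changes.

1. Add an element $f$, with $c_f=0$, to every existing follower action.
2. Add a set $G$ of $8\sigma$ elements, each with $c_g=w$. Add the *new actions* $S\cup\{g\}$, where $g\in G$ and $S$ is any selection with $|S|\le n/4$.
3. Let the leader choose any $x\ge0$ with $x(E)=|F|=\sigma n$.

After all payoffs are divided by $\sigma n$, this is a game with a single-element leader. The follower still has an efficient oracle. Since $w\le3n/4$, every action still has $c(Z)\le n$.

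In the Yes case, take $x=\mathbf 1_F$ and pay $w/n$ on each pair $\{f,e\}$ with $e\in T$. The old actions have the same payoffs as in the proof of Theorem 7. Each new action gives the follower $w$. Hence $\mathrm{OPT}_2\ge Y$.

In the No case, consider any $x$ and any $k$-local scheme. Here $x^-(E)=x^+(E)=D$. We bound the leader's payoff in two ways.

First, choose in each group an element with the largest $x^-_e$. Keep the best $n/4$ of them and discard any with $x_e^-=0$. The resulting selection has $x^-(S)\ge D/(4\sigma)$. Some $g\in G$ has $x_g\le D/(8\sigma)$, so the follower can secure $w+D/(8\sigma)$. The two payoffs sum to at most $n$, so the leader gets at most $Y-D/(8\sigma)$.

Second, the leader gets at most $R+2D$. If the response is a new action, the leader gets at most $n/4+D$. If it is an old action, the proof of Lemma 4 applies unchanged, since the deviation keeps $f$ and produces an old action.

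Average the two bounds with weights in the ratio $16\sigma:1$. The terms in $D$ cancel, leaving
$$\mathrm{OPT}_k^{\mathrm{loc}}\le Y-\frac{Y-R}{16\sigma+1}\le\Big(1-\frac1{8k(16\sigma+1)}\Big)Y .$$
Any $c_0<1/(8(16\sigma+1))$ proves the theorem. ∎

Since $\alpha_k\ge1-1/k$, Theorems 3 and 8 place the threshold for this game at $1-\Theta(1/k)$. Only the deferred lemma is left.

*Proof of Lemma 6.* A Label Cover instance is a bipartite graph with $m$ edges, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(s,t)$. A labeling $\ell$ satisfies $e$ if $\pi_e(\ell(s))=\ell(t)$. We use the following theorem [3, 16]. For every $\delta>0$ there is a fixed $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those where every labeling satisfies at most $\delta m$ edges. By taking disjoint copies, we may assume $m$ is large and divisible by $4$.

Let $\lambda=\lceil3/\eta\rceil$, $\delta=1/(2\lambda^5)$ and $\sigma=|\Sigma|$. Construct $H$ as follows.

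* For each vertex $s$ and label $a$, create $\deg(s)$ slots of *type* $(s,a)$. Create $m$ further *universal* slots.
* For each edge $e=(s,t)$, create $\lambda$ groups, each a copy of $\Sigma$. Thus $n=\lambda m$.
* Join element $a$ of such a group to all slots of types $(s,a)$ and $(t,\pi_e(a))$, and to all universal slots.

If $\ell$ satisfies every edge, select $\ell(s)$ in each group of each edge $(s,t)$. This complete selection has at most $\sum_s\deg(s)+m=3m\le\eta n$ neighbors.

Conversely, suppose some selection is not matchable. By Hall's theorem, some nonempty selection $S$ has fewer than $|S|$ neighbors. The universal slots force $|S|>m$, so $S$ meets the groups of more than $m/\lambda$ edges. Call these edges *touched*.

Let $\Lambda(s)$ be the set of labels $a$ for which the slots of type $(s,a)$ are neighbors of $S$. Counting neighbors gives
$$\sum_{(s,t)}\big(|\Lambda(s)|+|\Lambda(t)|\big)=\sum_s\deg(s)\,|\Lambda(s)|<\lambda m .$$
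So fewer than $m/(2\lambda)$ edges have $|\Lambda(s)|+|\Lambda(t)|>2\lambda^2$. It follows that more than $m/(2\lambda)$ touched edges have $|\Lambda(s)|\,|\Lambda(t)|\le\lambda^4$.

Every touched edge has a satisfying pair in $\Lambda(s)\times\Lambda(t)$. Label each vertex independently and uniformly from its list, or arbitrarily if the list is empty. In expectation, more than $m/(2\lambda^5)=\delta m$ edges are satisfied. Hence in a No instance of Label Cover every selection is matchable. ∎

## Appendix A: Games of Constant Rank

Consider a game on families $\mathcal L$ and $\mathcal S$ with oracles, and with payoffs
$$U_L(x,S)=x^\top M_L\mathbf 1_S+C\cdot x,\qquad U_F(x,S)=x^\top M_F\mathbf 1_S+c(S),$$
where $M_L$ and $C$ are nonnegative. Suppose we are given a decomposition $M_L+M_F=\sum_{i=1}^d\mu_i\nu_i^\top$, with payoffs scaled so that $|\mu_i(L)|\le1$ and $|\nu_i(S)|\le1$ for all actions. Incentive Games have $d=0$. We use a grid, as Kannan and Theobald [14] do for Nash equilibria.

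**Theorem 9.** *For fixed $d\ge1$, any $k\ge2$ and $0<\epsilon<1/2$, we can compute a $k$-wise commitment and a best response with leader payoff at least $(\alpha_k-\epsilon)(\mathrm{OPT}_\infty-\epsilon)$. The running time is polynomial in the input size and $1/\epsilon$.*

*Proof.* Take a grid that comes within $\ell_\infty$-distance $\epsilon/(2d)$ of every point of $[-1,1]^d$. For each grid point $\theta$, let $S_\theta$ maximize $c(S)+\sum_i\theta_i\nu_i(S)$. As in Theorem 3, solve
$$\max_{x\in\operatorname{conv}(\mathcal L)}\ \Big\{U_L(x,S_\theta)+U_F(x,S_\theta)-\max_SU_F(x,S)\Big\}.$$

Let $x^*$ be optimal with unrestricted incentives, and let $\theta$ be closest to $(\mu_i\cdot x^*)_{i\le d}$. Replacing this vector by $\theta$ changes the total payoff of each action by at most $\epsilon/2$. So $S_\theta$ maximizes $U_L(x^*,\cdot)+U_F(x^*,\cdot)$ up to $\epsilon$.

By Observation 1, the best $x$ found has unrestricted value at least $\mathrm{OPT}_\infty-\epsilon$. Apply Theorem 1 to the nonnegative additive function $r(S)=x^\top M_L\mathbf 1_S$, and use $C\cdot x\ge0$. ∎

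## Appendix B: Exact Solutions for Paths and Perfect Matchings

For some followers, small bundles lose nothing. The first statement below is the standard duality argument of inverse optimization [2].

**Theorem 10.** *Consider an Incentive Game with an oracle for $\mathcal L$.*

1. *If $\mathcal S$ consists of the $s$–$t$ paths of an acyclic digraph, or the perfect matchings of a bipartite graph, then $\mathrm{OPT}_1=\mathrm{OPT}_\infty$.*
2. *If $\mathcal S$ consists of the perfect matchings of any graph, then $\mathrm{OPT}_2=\mathrm{OPT}_\infty$.*

*In both cases, such an optimal commitment can be computed in polynomial time.*

*Proof.* Compute the optimal taxes as in Theorem 3, and let $T$ maximize $r+u$. By Observation 1, it suffices to find a scheme with $v(S)\le\max u-u(S)$ for all $S$, with equality at $T$.

In case 1, $\operatorname{conv}(\mathcal S)$ is described by equations and nonnegativity constraints. Duality gives reduced costs $\rho\ge0$ with $\max u-u(S)=\rho(S)$ for every action. Pay $\rho_e$ on each $e\in T$.

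In case 2, Edmonds' algorithm [11] gives $\rho\ge0$ and polynomially many odd vertex sets $U$, with multipliers $y_U\ge0$, such that
$$\max u-u(S)=\rho(S)+\sum_Uy_U\big(|S\cap\delta(U)|-1\big).$$
Here $\delta(U)$ is the set of edges leaving $U$. Again pay $\rho_e$ on each $e\in T$. For each $U$, let $\ell=|T\cap\delta(U)|\ge1$, and pay $2y_U/\ell$ on every pair in $T\cap\delta(U)$.

A perfect matching $S$ containing $j$ of these $\ell$ edges collects $y_U\,j(j-1)/\ell$ from these pairs. Since $j\le\ell$ and $|S\cap\delta(U)|\ge\max\{j,1\}$, this is at most $y_U(|S\cap\delta(U)|-1)$. Equality holds for $S=T$. Summing over $U$ completes the proof. ∎
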